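# The Optimal Slack for Individual Fairness on Latent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness (IF) on latent covariates asks that people with close true features receive close outcomes, even though those features are seen only through noisy, incomplete data. Zhang, Cen and Shah showed that matrix estimation provides this up to an additive slack of twice the largest row-wise estimation error. We determine how far that slack can be reduced. For $m$ individuals, $n$ features and sampling rate $p$, we construct a pre-processor whose output rows are Lipschitz in the true rows up to slack $O(\sqrt{\log m/p})$. The guarantee holds for all pairs at once and for every ground truth matrix, whatever its rank. The pre-processor also attains the minimax error rate for low-rank matrices. We then prove that this slack is optimal. Below a small constant multiple of it, no pre-processor is consistent unless each individual supplies nearly $m^2$ observations. For failure probability at most $m^{-2}$, we find the minimax error on both sides of this transition up to constant factors.

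## 1 Introduction

Two applicants with the same qualifications rarely submit the same file. Their test scores fluctuate, and they report different things. An algorithm can therefore be fair with respect to the files while treating the applicants very differently.

Zhang, Cen and Shah (2023) studied this problem through matrix estimation (ME). Row $A_i$ of an unknown matrix $A\in[-1,1]^{m\times n}$ describes individual $i$. A pre-processor, such as singular value thresholding (SVT), turns a noisy sample of the entries into an estimate $\hat A$. Suppose that

$$\|\hat A_i-\hat A_j\|\le L\|A_i-A_j\|+\gamma\qquad\text{for all } i,j\in[m].\tag{1}$$

Then any Lipschitz inference algorithm applied to $\hat A$ is approximately fair on $A$. We call $\gamma$ the *slack*. Their Theorem 4.3 obtains (1) from the triangle inequality, with $L=1$ and $\gamma=2\max_i\|\hat A_i-A_i\|$.

This makes fairness as hard as estimating the worst row. For rank $r$, that slack is at least of order $\min\{\sqrt n,\sqrt{r/p}\}$ in the worst case, whichever estimator is used. But (1) does not require small errors. It only requires similar individuals to have similar errors. We ask how much can be gained from this distinction.

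We make three contributions.

- **The slack need not depend on the rank or on the estimation error.** We obtain (1) with a universal constant $L$ and $\gamma=O(\sqrt{\log m/p})$ for every $A$. The pre-processor matches the accuracy guarantee of universal SVT and the low-rank minimax rate. SVT itself needs slack of order $\sqrt r$ even when every entry is observed.

- **This slack is optimal.** For every $L$, and already at rank one, slack $\gamma\le\sqrt n/36$ forces a mean squared error of order at least
$$\min\Big\{1,\ \frac{m^2e^{-72p\gamma^2}}{np\log^2m}\Big\}.$$
For square matrices, a constant-factor change in the slack thus separates minimax accuracy from inconsistency.

- **We find the price of exact fairness.** Requiring $\gamma=0$ with probability $1-\delta$, where $\delta\le m^{-2}$, adds $\Theta(m^2\log(1/\delta)/(np))$ to the minimax error, until that error reaches a constant.

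## 2 Related Work

**Individual fairness.** The Lipschitz formulation is due to Dwork et al. (2012). Friedler et al. (2016) emphasized the gap between true and observed features. The closest earlier result is Theorem 4.3 of Zhang, Cen and Shah (2023), and we know of no later improvement or matching lower bound. McNamara et al. (2017) also control IF through a reconstruction error. Other approaches are given the metric or receive similarity judgments (Gillen et al., 2018; Petersen et al., 2021; Olson et al., 2026). Neither is available here.

**Matrix estimation.** Our accuracy benchmarks are universal SVT (USVT; Chatterjee, 2015) and the low-rank minimax rate (Koltchinskii et al., 2011; Klopp, 2015). Our initial estimator combines the losses of Koltchinskii et al. (2011) and Negahban and Wainwright (2012), with random weights added. Its accuracy analysis is standard. The additional property we need is Gaussian concentration of all its Lipschitz functions. We prove this by the entropy method (Bobkov and Ledoux, 1997; Boucheron et al., 2013).

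**Aggregation and smoothing.** Our averaging step modifies $Q$-aggregation (Rigollet, 2012; Dai et al., 2012), which was designed to give oracle inequalities for a fixed dictionary. We use it for stability, with a dictionary built from the same data. The ideas of comparing two rows through third parties, and of letting a neighbor stand in for a row's comparison with itself, appear in Zhang, Levina and Zhu (2017). To remove the slack we use convex clustering (Hocking et al., 2011; Chiquet et al., 2017).

**Replicability.** Making two independent runs of a mean estimator agree with probability $1-\rho$ multiplies the sample size by roughly $\rho^{-2}$ (Impagliazzo et al., 2022). Taking $\rho=1/m$ suggests our factor $m^2$. That lower bound does not apply here, because a pre-processor sees all rows together and can coordinate their outputs.

## 3 Problem Statement

### 3.1 Setup

Let $m\ge2$ and $A\in[-1,1]^{m\times n}$. The entries $Z_e$, $e\in[m]\times[n]$, are independent. Each is missing with probability $1-p$. Otherwise it lies in $[-1,1]$ and has conditional mean $A_e$. The rate $p\in(0,1]$ is known. The noise laws are unknown and may vary across entries.

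A *pre-processor* maps $Z$, possibly at random, to $\hat A\in[-1,1]^{m\times n}$. Its error is
$$\operatorname{MSE}(\hat A)=\frac1{mn}\mathbb E\|\hat A-A\|^2 .$$

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_{\rm op}$ is the operator norm. The letters $c,C$ denote positive universal constants that may change between occurrences. For upper bounds on the MSE, and only for those, we assume

$$p(m+n)\ge\log(m+n).\tag{2}$$

### 3.2 Individual Fairness

**Definition 3.1.** A pre-processor is *$(L,\gamma,\delta)$-fair* on a class of matrices if (1) holds with probability at least $1-\delta$, for every $A$ in the class and all noise laws.

As in Zhang, Cen and Shah, the inequality concerns the outputs actually produced, without averaging over the data. The case $\gamma=0$ is their Definition 3.2, applied to the pre-processor.

**Problem statement.** For $1\le r\le\min(m,n)$, consider the pre-processors that are $(L,\gamma,\delta)$-fair on matrices of rank at most $r$. Let $\mathcal R_r(L,\gamma,\delta)$ be the infimum of their worst-case MSE over that class and all noise laws. We compare it with the usual rate
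$$\varepsilon_r=\frac{r}{p\min(m,n)}.$$

### 3.3 Examples

**Example 3.1 (Twins).** Call $i$ and $j$ *twins* if $A_i=A_j$. Their outputs must be within $\gamma$ of each other, whatever $L$ is. Projecting their data onto the true row space still leaves $r$ dimensions of noise between them. The pre-processor must suppress this difference without being told who the twins are.

**Example 3.2 (A graded population).** Let $A_i=\theta_i\mathbf 1$, where the abilities $\theta_i$ fill a fine grid. Neighbors on the grid look like twins, so they must receive nearly equal outputs. Chaining these constraints pulls the two ends of the population together. Our lower bounds use this example.

## 4 Main Results

We describe the pre-processor in Section 4.1 and give its guarantees in Section 4.2. Section 4.3 contains the lower bounds, and Section 4.4 combines the two. Proofs are in the Appendix.

### 4.1 The Pre-Processor

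Set $\kappa=p/9$, $\ell=\log(m+1)$ and $\lambda=C_0\sqrt{p(m+n)}$, where $C_0$ is a large universal constant.

**Step 1: Split and round.** Independently for each observed entry $e$, draw a sign $S_e\in\{-1,1\}$ with mean $Z_e/2$ and an independent uniform $U_e\in[0,1]$. Set $(W_e,W'_e)$ to $(S_eU_e,0)$, $(0,S_eU_e)$ or $(0,0)$, with probability $1/3$ each. Use $(0,0)$ for missing entries.

**Step 2: Estimate twice.** Let $X$ minimize
$$\mathcal L_W(B)=\sum_e\Big[\tfrac12(\kappa+W_e^2)B_e^2-4W_e|W_e|B_e\Big]+\lambda\|B\|_*$$
over $[-1,1]^{m\times n}$. Define $X'$ from $W'$ in the same way.

**Step 3: Average rows at scale $R$.** For a matrix $x$ and $R>0$, put
$$d_{ik}=\|x_i-x_k\|\ \ (k\ne i),\qquad \rho_{ij}=\max_{k\notin\{i,j\}}|d_{ik}-d_{jk}|,\qquad d_{ii}=\min\Big\{R,\ \min_{j\ne i}(d_{ij}+\rho_{ij})\Big\}.$$
An empty maximum is zero. Let
$$\Phi(t)=R^2t^2+\frac{R^2}{\ell}\int_0^t\log(1+ms)\,ds .$$
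Let $w^i$ be the probability vector on $[m]$ that minimizes
$$Q_i(w)=\Big\|\sum_kw_kx_k-x_i\Big\|^2+\sum_{k\ne i}w_kd_{ik}^2+2w_id_{ii}^2+\sum_k\Phi(w_k),$$
and set $y_i(x,R)=\sum_kw^i_kx_k$.

**Step 4: Choose the scale.** Let $\bar y_i(x,R)$ equal $y_i(x,R)$ when $R\in2^{\mathbb Z}$. Interpolate linearly between consecutive powers of two, and set $\bar y_i(x,0)=x_i$. Output
$$\hat A_i=\bar y_i\big(X,\ 8\|X_i-X_i'\|\big).$$

All of these optimization problems are strongly convex. The output rows are convex combinations of the rows of $X$, so they lie in $[-1,1]^n$.

The unusual ingredient is $d_{ii}$. A noisy row is at distance zero from itself but far from its twin, so ordinary smoothing would favor the row's own noise. The quantity $d_{ii}$ replaces that zero with the distance a twin would see.

### 4.2 IF With a Rank-Free Slack

**Theorem 4.1.** *There are universal constants $L_0,C$ with the following property. For every $A\in[-1,1]^{m\times n}$, all noise laws and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
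$$\|\hat A_i-\hat A_j\|\le L_0\|A_i-A_j\|+C\sqrt{\frac{\log(m/\delta)}p}\qquad\text{for all } i,j\in[m].$$

An inference algorithm that is $K_1$-Lipschitz in the rows of its input inherits this bound, multiplied by $K_1$. The next result shows that the guarantee costs at most a constant factor in the standard error bounds.

**Proposition 4.2.** *Under (2),*
$$\operatorname{MSE}(\hat A)\le C\min\Big\{\frac{\operatorname{rank}A}{p\min(m,n)},\ \frac{\|A\|_*}{\min(m,n)\sqrt{p\max(m,n)}},\ \frac{\|A\|_*^2}{mn}\Big\}+Ce^{-p(m+n)}.$$
*In particular, $\operatorname{MSE}(\hat A)\le C\varepsilon_r$ when $\operatorname{rank}A\le r$.*

The two nuclear norm terms are those in the guarantee for USVT. However, SVT has no analogue of Theorem 4.1.

**Proposition 4.3.** *Let $p=1$, and let $r$ be a power of two dividing both $m-2>0$ and $n$. There are a noise law and a rank-$r$ matrix with $A_1=A_2$, all of whose nonzero singular values equal $s=\sqrt{(m-2)n/r}$, with the following property. With probability at least $1-8/r$, hard thresholding at any $\tau<s$, followed by clipping to $[-1,1]$, leaves rows 1 and 2 at distance at least $\sqrt{r/2}$.*

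This covers the USVT threshold whenever $r\le c\min(m,n)$.

### 4.3 Lower Bounds

**Theorem 4.4.** *The following hold for every $r$, every finite $L$ and every $0<\delta\le1/3$.*

*(a) For every $\gamma$, $\ \mathcal R_r(L,\gamma,\delta)\ge c\min\{1,\varepsilon_r\}$.*

*(b) If $\gamma\le\sqrt n/36$, then*
$$\mathcal R_r(L,\gamma,\delta)\ge c\min\Big\{1,\ \frac{m^2e^{-72p\gamma^2}}{np\log^2m}\Big\}.$$

*(c) Let $\gamma_*=\min\{\sqrt n,\sqrt{\log(1/\delta)/p}\}$. If $\delta\le m^{-2}$ and $\gamma\le\gamma_*/66$, then*
$$\mathcal R_r(L,\gamma,\delta)\ge c\min\Big\{1,\ \frac{m^2\log(1/\delta)}{np}\Big\}.$$

Part (a) is the known unconstrained bound, included for completeness. Parts (b) and (c) use only matrices of the form $\theta\mathbf 1^\top$, and they use fairness only between twins.

### 4.4 Performance Under Individual Fairness

The slack can be removed at a cost that matches part (c).

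**Proposition 4.5.** *Assume (2). For every $\delta\in(0,1)$, some pre-processor is $(L_0,0,\delta)$-fair on all matrices and has, at rank at most $r$,*
$$\operatorname{MSE}\le C\Big(\varepsilon_r+\frac{m^2\log(m/\delta)}{np}\Big).$$

The zero estimator is fair and has error at most $1$. Also, (1) always holds when $\gamma\ge2\sqrt n$. Together with these two observations, the results above give the following.

**Corollary 4.6.** *Assume (2), $L\ge L_0$ and $0<\delta\le m^{-2}$. Up to universal constant factors,*
$$\mathcal R_r(L,\gamma,\delta)\asymp\begin{cases}\min\{1,\ \varepsilon_r\}, & \gamma\ge C\gamma_*,\\[6pt] \min\Big\{1,\ \varepsilon_r+\dfrac{m^2\log(1/\delta)}{np}\Big\}, & 0\le\gamma\le\gamma_*/66.\end{cases}$$

## 5 Discussion

**Above the critical slack.** Rows can be at distance of order $\sqrt n$. For fixed $\delta$, the slack in Theorem 4.1 is negligible on that scale once $np\gg\log m$. Estimating the rows requires $np\gg r$, as well as $mp\gg r$. When $r\gg\log m$, twins can thus be treated much more alike than either can be estimated.

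**Below the critical slack.** In the setting of Corollary 4.6, a small constant fraction of the critical slack is as costly as no slack at all. Allowing a constant failure probability helps little. Fix $\delta\le1/3$ and $\eta>0$, and let $m\to\infty$ with $\log m\le np\le m^{2-\eta}$. By Theorem 4.4(b), consistency requires $\gamma\ge c_\eta\sqrt{\log m/p}$, for a constant $c_\eta>0$.

**Consequences for SVT pre-processing.** Zhang, Cen and Shah state that their slack tends to zero. They conclude that IF on $A$ and good performance coexist when $n=\omega(rm/p)$. This conclusion cannot hold in general for exact fairness, or for a slack that vanishes in the unnormalized norm. Take $r=p=1$ and $n=\lceil m^{3/2}\rceil$. Theorem 4.4(b) shows that every pre-processor with bounded slack has worst-case error bounded away from zero. The inequality in their Theorem 4.3 is unaffected.

**Limitations.** We have not optimized the constants, and those in the upper bounds are large. In particular, $L_0$ is a universal constant, whereas the triangle inequality gives $L=1$. We leave open whether the optimal slack can be attained with $L=1$.

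## 6 Conclusion

The smallest slack for IF on latent covariates is governed by the number of individuals and the sampling rate. A slack of order $\sqrt{\log m/p}$ is achievable for every matrix, at minimax accuracy. Going substantially below it requires a number of observations per individual that is nearly quadratic in the size of the population.

## References

- Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43.
- Chiquet, J., Gutierrez, P. and Rigaill, G. (2017). Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Statist.* 26.
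- Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.
- Dwork, C., Hardt, M., Pitassi, T., Reingold, O. and Zemel, R. (2012). Fairness through awareness. *ITCS*.
- Friedler, S., Scheidegger, C. and Venkatasubramanian, S. (2016). On the (im)possibility of fairness. arXiv:1609.07236.
- Gillen, S., Jung, C., Kearns, M. and Roth, A. (2018). Online learning with an unknown fairness metric. *NeurIPS*.
- Hocking, T., Joulin, A., Bach, F. and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*.
- Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
- Klopp, O. (2015). Matrix completion by singular value thresholding: sharp bounds. *Electron. J. Stat.* 9.
- Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.
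- McNamara, D., Ong, C. S. and Williamson, R. (2017). Provably fair representations. arXiv:1710.04394.
- Negahban, S. and Wainwright, M. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR* 13.
- Olson, C., Zhang, L., Deng, Z. and Sur, P. (2026). Operationalizing individual fairness via gradient descent and Bradley-Terry models. arXiv:2605.23145.
- Petersen, F., Mukherjee, D., Sun, Y. and Yurochkin, M. (2021). Post-processing for individual fairness. *NeurIPS*.
- Rigollet, P. (2012). Kullback–Leibler aggregation and misspecified generalized linear models. *Ann. Statist.* 40.
- Witsenhausen, H. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.
- Zhang, C. Y., Cen, S. H. and Shah, D. (2023). Matrix estimation for individual fairness. arXiv:2302.02096.
- Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104.

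## A Appendix

### A.1 Proof of Theorem 4.1

We prove four lemmas, deduce the theorem for twins, and extend it to all pairs by a change of measure.

Call a random vector $V$ *$\sigma$-concentrated* if, for every $K$ and every $K$-Lipschitz function $\varphi$,
$$\log\mathbb Ee^{\varphi(V)-\mathbb E\varphi(V)}\le\sigma^2K^2/2 .$$
We use three standard consequences:

- $\operatorname{Var}\varphi(V)\le\sigma^2K^2$.
- $\mathbb P(\varphi(V)>\mathbb E\varphi(V)+\sqrt2\sigma Kt)\le e^{-t^2}$ for $t\ge0$.
- For at most $m$ such functions with mean zero, $\mathbb E\max_k\varphi_k(V)^2\le C\sigma^2K^2\ell$.

The pairs $(W_e,W'_e)$ are independent, and the law of each depends only on $A_e$ and $p$. This law has an atom at the origin. It is uniform on each of the four unit segments that leave the origin along the axes.

**Lemma A.1.** *The pair $(X,X')$ is $\sigma$-concentrated with $\sigma=C/\sqrt p$.*

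*Proof.* Write $\omega=(W,W')$ and $V=(X,X')$, and index their $2mn$ coordinates by $a$. Then $V$ minimizes $J_\omega(B,B')=\mathcal L_W(B)+\mathcal L_{W'}(B')$ over the cube. For a $K$-Lipschitz $\varphi$, define
$$\Psi(\omega)=\max(\varphi-J_\omega)-\max(-J_\omega),$$
with both maxima taken over the cube.

Let $V+D$ attain the first maximum. Subtracting the quadratic part from $J_\omega$ leaves a convex function, so
$$\tfrac12\sum_a(\kappa+\omega_a^2)D_a^2\le J_\omega(V+D)-J_\omega(V)\le\varphi(V+D)-\varphi(V)\le K\|D\|.$$
Hence $\|D\|\le2K/\kappa$, and

$$\sum_a\omega_a^2D_a^2\le\frac{4K^2}\kappa,\qquad0\le\Psi-\varphi(V)\le\frac{2K^2}\kappa.\tag{3}$$

At a point of the cube whose $a$-th coordinate is $b$, the derivative of $J_\omega$ in $\omega_a$ is $\omega_ab^2-8|\omega_a|b$. This is bounded by $9$ in absolute value and is $10|\omega_a|$-Lipschitz in $b$. Both maxima are therefore $9$-Lipschitz in each $\omega_a$. Almost surely, they are differentiable in every coordinate with $\omega_a\neq0$. When the derivative of a maximum exists, it equals the derivative of the objective at any maximizer. Thus $|\partial_a\Psi|\le10|\omega_a||D_a|$, and almost surely

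$$\sum_{a:\,\omega_a\ne0}(\partial_a\Psi)^2\le\frac{400K^2}\kappa.\tag{4}$$

Fix $s\in[0,1]$ and all pairs except one. Regard $f=s\Psi$ as a function of the remaining pair. It is $18$-Lipschitz on each of the four segments. Write $\operatorname{Ent}Y=\mathbb EY\log Y-\mathbb EY\log\mathbb EY$. For every $t>0$ we have $\operatorname{Ent}Y\le\mathbb E[Y\log(Y/t)-Y+t]$. Taking $t=e^{f(0)}$ gives
$$\operatorname{Ent}e^f\le C\,\mathbb E\big[e^f(f-f(0))^2\big].$$
On each segment, Cauchy–Schwarz gives
$$\int_0^1e^{f}(f-f(0))^2\le(\max e^f)\int_0^1(f')^2\le e^{18}\int_0^1e^f(f')^2 .$$
The atom contributes nothing.

For independent variables, entropy is at most the sum of the expected one-variable entropies (Boucheron et al., 2013, Chapter 4). With (4), this yields
$$\operatorname{Ent}e^{s\Psi}\le\frac{Cs^2K^2}{\kappa}\,\mathbb Ee^{s\Psi}.$$
Equivalently, the derivative of $s^{-1}\log\mathbb Ee^{s\Psi}$ is at most $CK^2/\kappa$. Integrating over $(0,1]$ gives $\log\mathbb Ee^{\Psi-\mathbb E\Psi}\le CK^2/\kappa$. The second part of (3) transfers this bound to $\varphi(V)$. ∎

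**Lemma A.2.** *For every $i$, $\ \mathbb E\|X_i-\mathbb EX_i\|^2\le\mathbb E\|X_i-X_i'\|^2$.*

*Proof.* Let $q=p/3=\mathbb P(W_e\ne0)$. Suppose that $f(W_e)$ and $g(W'_e)$ have mean zero and variance one. The product $(f(W_e)-f(0))(g(W'_e)-g(0))$ is always zero, so $\mathbb Ef(W_e)g(W'_e)=-f(0)g(0)$. Also,
$$(1-q)|f(0)|=|\operatorname{Cov}(f(W_e),\mathbf 1_{W_e=0})|\le\sqrt{q(1-q)},$$
and likewise for $g$. The maximal correlation of $W_e$ and $W'_e$ is therefore at most $q/(1-q)\le1/2$.

For independent pairs, the maximal correlation of the two collections is the largest maximal correlation of a single pair (Witsenhausen, 1975). Hence $\operatorname{Cov}(X_e,X'_e)\le\frac12\operatorname{Var}X_e$. Since $X$ and $X'$ have the same law, $\mathbb E(X_e-X'_e)^2\ge\operatorname{Var}X_e$. Sum over row $i$. ∎

The next lemma is deterministic.

**Lemma A.3.** *Fix $R>0$ and write $y_i=y_i(x,R)$.*

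*(i) We have $\|y_i-x_i\|\le\sqrt2R$. If $w_k^i>0$, then $\|x_k-x_i\|\le5R$.*

*(ii) As functions of $x$, $y_i$ is $C$-Lipschitz and each $\log(1+mw^i_k)$ is $(C\ell/R)$-Lipschitz.*

*(iii) If $i\ne j$ and $d_{ij}\le R$, then*
$$\|y_i-y_j\|^2\le2\rho_{ij}^2+\sum_{k\notin\{i,j\}}(w^i_k-w^j_k)(d_{jk}^2-d_{ik}^2).$$

*Proof.* On $[0,1]$ we have $0\le\Phi\le2R^2$, $\ 0=\Phi'(0)\le\Phi'\le3R^2$ and $\Phi''\ge2R^2$.

(i) Write $w=w^i$. Jensen's inequality and comparison with the point mass at $i$ give
$$2\|y_i-x_i\|^2\le Q_i(w)\le4R^2.$$
Put
$$z=2x_i-y_i,\qquad c_k=\|x_k-z\|^2+2d_{ii}^2\mathbf 1_{k=i}.$$
Up to a term independent of $k$, we have $\partial_kQ_i(w)=c_k+\Phi'(w_k)$. The optimality conditions therefore give a number $\nu$ such that

$$\Phi'(w_k)=(\nu-c_k)_+\qquad\text{for all }k.\tag{5}$$

Since $c_i\le4R^2$, we have $\nu\le7R^2$. If $w_k>0$, then $\|x_k-z\|\le\sqrt7R$, so $\|x_k-x_i\|\le(\sqrt7+\sqrt2)R\le5R$.

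(ii) It suffices to compare $x$ with $\tilde x=x+h$ when $\epsilon=\|h\|\le R$. Use tildes for quantities computed from $\tilde x$. Maxima and minima preserve Lipschitz bounds, so $|\tilde d_{ii}-d_{ii}|\le C\epsilon$.

Let $S$ be the union of the supports of $w$ and $\tilde w$. Put $a=\tilde w-w$ and $v=\sum_ka_kx_k$. Then

$$\|\tilde y_i-y_i-v\|\le\epsilon,\qquad\|\tilde z-z+v\|\le3\epsilon.\tag{6}$$

For $k\in S$, part (i) shows that $x_k,\tilde x_k,z,\tilde z$ are within $CR$ of one another. Consequently,

$$\tilde c_k-c_k=\|x_k-\tilde z\|^2-\|x_k-z\|^2+\eta_k,\qquad|\eta_k|\le CR(\|h_k\|+\epsilon\mathbf 1_{k=i}).\tag{7}$$

Adding the first-order optimality inequalities for $w$ and $\tilde w$ gives
$$\sum_ka_k(\tilde c_k-c_k)+2R^2\|a\|^2\le0 .$$
Substitute (7), and use $\sum_ka_k=0$ and (6). This gives
$$2\|v\|^2+2R^2\|a\|^2\le6\epsilon\|v\|+CR\epsilon\|a\|.$$
Thus $\|v\|\le C\epsilon$. By (6), both $y_i$ and $z$ move by at most $C\epsilon$. By (7),
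$$M:=\max_{k\in S}|\tilde c_k-c_k|\le CR\epsilon.$$

If $\tilde\nu-\nu>M$, then (5) gives $\tilde w_k>w_k$ throughout the support of $w$. This is impossible for two probability vectors. By symmetry, $|\tilde\nu-\nu|\le M$. Hence $|\Phi'(\tilde w_k)-\Phi'(w_k)|\le2M$ for every $k$. Both summands of $\Phi'$ are increasing, so
$$\frac{R^2}{\ell}\,\big|\log(1+m\tilde w_k)-\log(1+mw_k)\big|\le CR\epsilon .$$

(iii) We first show that $|d_{ii}-d_{ij}|\le\rho_{ij}$. By definition, $d_{ii}\le d_{ij}+\rho_{ij}$. For $k\notin\{i,j\}$,
$$d_{ij}\le d_{kj}+\rho_{ik}\le d_{ik}+\rho_{ij}+\rho_{ik}.$$
Since also $R\ge d_{ij}$, every term in the minimum defining $d_{ii}$ is at least $d_{ij}-\rho_{ij}$. This proves the claim. It follows that $|d_{ii}^2-d_{ij}^2|\le2R\rho_{ij}$, and likewise for $d_{jj}$.

Up to a term independent of $k$, the gradient can also be written as
$$\partial_kQ_i(w^i)=2d_{ik}^2-\|x_k\|^2+2\langle x_k,y_i\rangle+\Phi'(w^i_k).$$
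This formula includes $k=i$. With $a=w^i-w^j$, the two optimality inequalities give
$$\|y_i-y_j\|^2+R^2\|a\|^2\le\sum_ka_k(d_{jk}^2-d_{ik}^2).$$
Each of the two terms with $k\in\{i,j\}$ is at most $2R\rho_{ij}|a_k|\le R^2a_k^2+\rho_{ij}^2$. This proves (iii). ∎

**Lemma A.4.** *Let $x$ be a $\sigma$-concentrated random matrix whose law is unchanged by swapping rows $i\ne j$. If $R>0$ and $R\ge2\,\mathbb Ed_{ij}$, then*
$$\mathbb E\|y_i(x,R)-y_j(x,R)\|^2\le C\sigma^2\ell .$$

*Proof.* For $k\notin\{i,j\}$, let
$$G_k=\min(d_{jk},6R)^2-\min(d_{ik},6R)^2 .$$
We claim that, for every $x$,

$$\|y_i-y_j\|^2\le2\rho_{ij}^2+\sum_{k\notin\{i,j\}}(w^i_k-w^j_k)G_k+C(d_{ij}-\mathbb Ed_{ij})^2.\tag{8}$$

If $d_{ij}\le R$, Lemma A.3(i) shows that the truncation affects no term with nonzero weight, so (8) follows from Lemma A.3(iii). If $d_{ij}>R$, then $\|y_i-y_j\|\le4d_{ij}$, the sum is at least $-72R^2$, and $R<d_{ij}\le2(d_{ij}-\mathbb Ed_{ij})$. So (8) holds in this case too.

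The last term of (8) has expectation at most $C\sigma^2$. By symmetry, each $d_{ik}-d_{jk}$ with $k\notin\{i,j\}$ has mean zero, so $\mathbb E\rho_{ij}^2\le C\sigma^2\ell$.

To bound the sum, let $f$ be $\alpha$-Lipschitz and let $G$ be $\beta$-Lipschitz with mean zero. Jensen's inequality under the law tilted by $e^f$, together with $\mathbb Ee^f\ge e^{\mathbb Ef}$, gives
$$t\,\frac{\mathbb E[e^fG]}{\mathbb Ee^f}\le\log\mathbb Ee^{f-\mathbb Ef+tG}\le\frac{\sigma^2}2(\alpha+|t|\beta)^2 .$$
Taking $t=\pm\alpha/\beta$ yields
$$|\mathbb E[e^fG]|\le2\sigma^2\alpha\beta\,\mathbb Ee^f.$$

Apply this with $f=\log(1+mw^i_k)$ and $G=G_k$, which has mean zero by symmetry. We may take $\alpha=C\ell/R$ and $\beta=CR$, so $R$ cancels:
$$|\mathbb E[w^i_kG_k]|\le C\sigma^2\ell\Big(\frac1m+\mathbb Ew^i_k\Big).$$
The factors in parentheses sum to at most $2$. The same argument applies to $w^j$. Taking expectations in (8) finishes the proof. ∎

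**Proof of Theorem 4.1.** By Lemma A.3(i), $\|\bar y_i(x,R)-x_i\|\le\sqrt2R$, and $\bar y_i$ is $3\sqrt2$-Lipschitz in $R$. By Lemma A.3(ii), it is $C$-Lipschitz in $x$.

*Twins.* Suppose that $A_i=A_j$. The law of $(W,W')$ is invariant under swapping these rows. The minimizers in Step 2 are unique, so the same is true of $(X,X')$. Put
$$s_k=\|X_k-X'_k\|,\qquad\bar s=(\mathbb Es_i^2)^{1/2}=(\mathbb Es_j^2)^{1/2},\qquad R_0=8\bar s+\sigma .$$
Since $\mathbb EX_i=\mathbb EX_j$, Lemma A.2 gives $\mathbb E\|X_i-X_j\|\le2\bar s$. The powers of two used to interpolate at $R_0$ are at least $R_0/2\ge4\bar s$. Lemma A.4 therefore applies at both of them.

Now $\|\hat A_i-\hat A_j\|$ is at most
$$F=\|\bar y_i(X,R_0)-\bar y_j(X,R_0)\|+3\sqrt2\,\big(|8s_i-R_0|+|8s_j-R_0|\big),$$
which is a $C$-Lipschitz function of $(X,X')$. Its first term has mean at most $C\sigma\sqrt\ell$ by Lemma A.4. The other terms have mean at most $C\sigma$, because $\operatorname{Var}s_i\le C\sigma^2$ and $0\le\bar s-\mathbb Es_i\le\sqrt{\operatorname{Var}s_i}$. Lemma A.1 now gives, for all $u\ge0$,

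$$\mathbb P\Big(\|\hat A_i-\hat A_j\|>C\,\frac{\sqrt\ell+u}{\sqrt p}\Big)\le e^{-u^2}.\tag{9}$$

*General pairs.* Let $A^\circ$ be $A$ with row $j$ replaced by $A_i$. The $\chi^2$-divergence between the laws of $(W_e,W'_e)$ under $A$ and under $A^\circ$ is
$$\frac{2p}3\cdot\frac{(A_e-A^\circ_e)^2/4}{1-(A^\circ_e)^2/4}\le p(A_e-A_e^\circ)^2 .$$
By independence and Cauchy–Schwarz, every event $\mathcal E$ determined by $(W,W')$ satisfies
$$\mathbb P_A(\mathcal E)\le e^{p\|A_i-A_j\|^2/2}\,\mathbb P_{A^\circ}(\mathcal E)^{1/2}.$$
Apply (9) under $A^\circ$ with $u^2=p\|A_i-A_j\|^2+2\log(m^2/\delta)$. The event in (9) then has probability at most $\delta/m^2$ under $A$. A union bound over pairs proves the theorem. ∎

### A.2 Proof of Proposition 4.2

The gradient at $A$ of the smooth part of $\mathcal L_W$ has independent entries
$$\Xi_e=(\kappa+W_e^2)A_e-4W_e|W_e|.$$
They have mean zero, because $\mathbb EW_e^2=\kappa$ and $\mathbb EW_e|W_e|=\kappa A_e/2$. Moreover, $|\Xi_e|\le6$ and $\operatorname{Var}\Xi_e\le25\,\mathbb EW_e^4\le2p$.

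We use the following result of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $Y$ be a symmetric $d\times d$ matrix with independent centered entries on and above the diagonal. If $|Y_{kl}|\le b$ and $\max_k\sum_l\mathbb EY_{kl}^2\le v$, then for all $t\ge0$,
$$\mathbb P(\|Y\|_{\rm op}\ge C\sqrt v+t)\le d\,e^{-ct^2/b^2}.$$
Apply this to the symmetric dilation of $\Xi$. By (2), for large enough $C_0$, we have $\|\Xi\|_{\rm op}\le\lambda/2$ except with probability $e^{-p(m+n)}$.

On this event, put $H=X-A$. The inequality $\mathcal L_W(X)\le\mathcal L_W(A)$ gives

$$\tfrac\kappa2\|H\|^2\le\tfrac\lambda2\|H\|_*+\lambda(\|A\|_*-\|A+H\|_*).\tag{10}$$

The right side is at most $2\lambda\|A\|_*-\frac\lambda2\|H\|_*$. Hence $\|H\|^2\le4\lambda\|A\|_*/\kappa$ and $\|H\|\le4\|A\|_*$.

Next, let $H^\perp$ be $H$ projected on the left and right onto the orthogonal complements of the column and row spaces of $A$. Then $H^0=H-H^\perp$ has rank at most $2\operatorname{rank}A$ and satisfies $\|H^0\|\le\|H\|$. Also,
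$$\|A+H\|_*\ge\|A\|_*+\|H^\perp\|_*-\|H^0\|_* .$$
The right side of (10) is therefore at most $\frac32\lambda\sqrt{2\operatorname{rank}A}\,\|H\|$. This gives $\|H\|^2\le C\lambda^2\operatorname{rank}A/\kappa^2$.

Off the event, $\|H\|^2\le4mn$. These bounds prove the stated inequality with $X$ in place of $\hat A$. Since $\|\hat A-X\|\le8\sqrt2\|X-X'\|$, and $X'$ has the same law as $X$, we have $\operatorname{MSE}(\hat A)\le C\operatorname{MSE}(X)$. Finally, (2) gives $e^{-p(m+n)}\le1/(m+n)\le\varepsilon_r$. ∎

### A.3 Proof of Proposition 4.3

Let $A_1=A_2=0$. Form the remaining rows by replacing each entry of an $r\times r$ Hadamard matrix with a constant block of size $\frac{m-2}r\times\frac nr$. Then $A^\top A=s^2P$, where $P$ is the projection that averages within column blocks. Let $Z_1=z$ be a uniform sign vector, and observe every other row without noise. Thus
$$Z^\top Z=s^2P+zz^\top.$$

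Let $T$ project onto the eigenspaces of this matrix with eigenvalue above $\tau^2$. SVT outputs $\operatorname{clip}(Tz)$ in row 1 and $0$ in row 2. We claim that $\|\operatorname{clip}(Tz)\|\ge\|Pz\|$. This is immediate if $Pz=0$ or $Pz=z$.

Otherwise, the plane spanned by $z$ and $Pz$ is invariant under $Z^\top Z$. The larger eigenvalue on this plane is some $\mu\ge s^2+\|Pz\|^2$. Its unit eigenvector $v$ is proportional to $(\mu I-s^2P)^{-1}z$, which is a nonnegative combination of $z$ and $Pz$. Since $\mu\le s^2+\langle v,z\rangle^2$, we have $\langle v,z\rangle\ge\|Pz\|$.

Now $Tz$ is either $z$ or $\langle v,z\rangle v$. In both cases $\|Tz\|\ge\|Pz\|$, and $Tz=\alpha Pz+\beta z$ with $\alpha,\beta\ge0$. Moreover,
$$\|Tz\|_\infty\le\alpha+\beta,\qquad\|Tz\|\ge\|PTz\|=(\alpha+\beta)\|Pz\|.$$
Clipping shrinks each entry by a factor of at most $\max\{1,\alpha+\beta\}$, which proves the claim.

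The variable $\|Pz\|^2$ has mean $r$ and variance at most $2r$. Chebyshev's inequality finishes the proof. ∎

### A.4 Proof of Theorem 4.4

In this section, all observed entries are signs. We need two lemmas.

**Lemma A.5.** *Let $\theta$ be uniform on two points of $[0,1/2]$ at distance $\Delta$. Take $s$ conditionally independent signs with mean $\theta$, and observe each independently with probability $p$. Let $\theta'$ be a fresh draw from the posterior. Then each of the four values of $(\theta,\theta')$ has probability at least $\frac14e^{-sp\Delta^2}$.*

*Proof.* Let $P_0,P_1$ be the two laws of the data. All sign probabilities are at least $1/4$, so their square roots under the two means differ by at most $\Delta/2$. Hence
$$\sum_z\sqrt{P_0(z)P_1(z)}\ge(1-p\Delta^2/4)^s\ge e^{-sp\Delta^2/2}.$$
By Cauchy–Schwarz, the pattern $(a,b)\in\{0,1\}^2$ has probability
$$\frac12\sum_z\frac{P_a(z)P_b(z)}{P_0(z)+P_1(z)}\ge\frac14\Big(\sum_z\sqrt{P_a(z)P_b(z)}\Big)^2\ge\frac14e^{-sp\Delta^2}.\qquad∎$$

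**Lemma A.6.** *Let $(\theta_i)_{i\in I}$ occupy consecutive sites of $\Delta\mathbb Z$, and let $(t_i)_{i\in I}$ be real numbers. Suppose that $|t_i-t_j|\le\Delta/6$ for all pairs at the same site, and for at least one pair joining each two adjacent sites. Then*
$$\sum_{i\in I}(t_i-\theta_i)^2\ge\frac1{8|I|}\sum_{i,j\in I}(\theta_i-\theta_j)^2 .$$

*Proof.* If $i$ and $j$ are $s\ge1$ sites apart, chaining gives $|t_i-t_j|\le(2s+1)\Delta/6\le s\Delta/2$. The errors $e_i=t_i-\theta_i$ therefore satisfy $|e_i-e_j|\ge|\theta_i-\theta_j|/2$ for all pairs. Now use $\sum_{i,j}(e_i-e_j)^2\le2|I|\sum_ie_i^2$. ∎

**Proof of (a).** Take $r$ blocks of $s=\lfloor n/r\rfloor$ columns, and set the other columns to zero. Let $\Delta=\frac12\min\{1,(sp)^{-1/2}\}$. Make each row constant on each block, with independent values uniform on $\{0,\Delta\}$. The resulting matrix has rank at most $r$.

By Lemma A.5, each entry in a block has Bayes risk $\frac12\mathbb E(\theta-\theta')^2\ge c\Delta^2$. The blocks contain at least half of all entries, so the MSE is at least $c\min\{1,r/(np)\}$. The transposed construction gives $c\min\{1,r/(mp)\}$. ∎

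For (b) and (c), fix an $(L,\gamma,\delta)$-fair pre-processor with output $\hat A$, and consider matrices $A=\theta\mathbf 1^\top$. Let $t_i$ be the average entry of $\hat A_i$. Then

$$|t_i-t_j|\le\frac{\|\hat A_i-\hat A_j\|}{\sqrt n},\qquad\operatorname{MSE}(\hat A)\ge\frac1m\sum_i\mathbb E(t_i-\theta_i)^2.\tag{11}$$

**Proof of (b).** Set
$$\Delta=\max\Big\{\frac{6\gamma}{\sqrt n},\ \frac16\min\{1,(np)^{-1/2}\}\Big\}\le\frac16,\qquad\beta=e^{-np\Delta^2},\qquad M=\frac{m\beta}{8\log(12m)}.$$
Since $\beta\ge e^{-1-36p\gamma^2}$, it suffices to prove the lower bound $c\min\{1,M^2/(np)\}$. For $M<3$ this follows from (a).

Otherwise, put
$$N=\min\{\lfloor M\rfloor,\lfloor1/(2\Delta)\rfloor\}\ge3,\qquad k=\lfloor m/N\rfloor\ge\frac{4\log(12m)}\beta .$$
Form $N$ groups of $k$ individuals. Their union $I$ has size at least $m/2$. In group $a$, draw the $\theta_i$ independently and uniformly from $\{(a-1)\Delta,a\Delta\}$. Outside $I$, set $\theta_i=0$.

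Given $Z$, draw $\theta'$ from the posterior, independently of $\theta$ and of the pre-processor's randomness. Then $(\theta',\hat A)$ has the same law as $(\theta,\hat A)$. So, with probability at least $1-2\delta$, the same output $\hat A$ satisfies (1) for both $\theta\mathbf 1^\top$ and $\theta'\mathbf 1^\top$.

The pairs $(\theta_i,\theta'_i)$ are independent across individuals. By Lemma A.5, except with probability $2Ne^{-k\beta/4}\le1/6$, every group $a$ contains individuals $i,j$ with
$$(\theta_i,\theta_i')=((a-1)\Delta,\ a\Delta),\qquad(\theta_j,\theta'_j)=(a\Delta,\ a\Delta).$$
These two individuals are at adjacent sites under $\theta$ and are twins under $\theta'$.

All of these events occur together with probability at least $1/6$. By (11) and $\gamma/\sqrt n\le\Delta/6$, they imply the hypotheses of Lemma A.6. In that case,
$$\sum_{i\in I}(t_i-\theta_i)^2\ge\frac{k\Delta^2}{8N}\sum_{a,b=1}^N(|a-b|-1)_+^2\ge cm(N\Delta)^2 .$$
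Finally, $N\Delta\ge c\min\{1,M/\sqrt{np}\}$. By (11), the average MSE under the prior has the required size. Hence so does the worst-case MSE. ∎

**Proof of (c).** Set
$$\Delta=\min\Big\{\frac14,\ \frac1{11}\sqrt{\frac{\log(1/\delta)}{np}}\Big\},\qquad N=\min\{m,\lfloor1/(2\Delta)\rfloor\}\ge2 .$$
Then $\gamma/\sqrt n\le\Delta/6$. Place $\lfloor m/N\rfloor$ individuals at each of the sites $\Delta,2\Delta,\dots,N\Delta$. Call this set of individuals $I$, and place the rest at $0$. Choose one representative $i_a$ at each site $a\Delta$.

For $a<N$, consider the alternative in which $i_{a+1}$ is moved to $a\Delta$. Under it, $i_a$ and $i_{a+1}$ are twins. So the event
$$\mathcal E_a=\{|t_{i_a}-t_{i_{a+1}}|>\Delta/6\}$$
has probability at most $\delta$ under the alternative.

For one entry of the changed row, write the likelihood ratio of the original law to the alternative as $1+\xi$. Under the alternative, $\xi$ has mean zero, vanishes when the entry is missing, and satisfies $|\xi|\le2\Delta\le1/2$. Thus $\mathbb E(1+\xi)^4\le1+33p\Delta^2$. By Hölder's inequality, under the original law,
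$$\mathbb P(\mathcal E_a)\le\delta^{3/4}e^{33np\Delta^2/4}\le\delta^{2/3}.$$

The probability that (1) fails or some $\mathcal E_a$ occurs is at most
$$m^{-2}+(m-1)m^{-4/3}\le\tfrac34 .$$
Otherwise Lemma A.6 applies and gives $\sum_{i\in I}(t_i-\theta_i)^2\ge cm(N\Delta)^2$. Since $N\Delta\ge c\min\{1,m\sqrt{\log(1/\delta)/(np)}\}$, the result follows from (11). ∎

### A.5 Proof of Proposition 4.5

Let $\hat A$ be the output of Section 4.1, and let $\gamma_0=C\sqrt{\log(m/\delta)/p}$ be its slack. Let $B\in\mathbb R^{m\times n}$ minimize the convex clustering objective
$$\|B-\hat A\|^2+\gamma_0\sum_{i<j}\|B_i-B_j\|.$$
By optimality,
$$\hat A_i=B_i+\frac{\gamma_0}2\sum_{k\ne i}u_{ik},$$
where $u_{ik}=-u_{ki}$ is a subgradient of the Euclidean norm at $B_i-B_k$. In particular, $\|B_i-\hat A_i\|\le m\gamma_0/2$.

Suppose that $B_i\ne B_j$. Then $u_{ij}$ is the unit vector along $B_i-B_j$. Monotonicity of subgradients gives $\langle u_{ij},u_{ik}-u_{jk}\rangle\ge0$ for $k\notin\{i,j\}$. Therefore
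$$\|\hat A_i-\hat A_j\|\ge\langle u_{ij},\hat A_i-\hat A_j\rangle\ge\|B_i-B_j\|+\gamma_0 .$$
On the event of Theorem 4.1, it follows that $\|B_i-B_j\|\le L_0\|A_i-A_j\|$ for every pair.

Output $B$ clipped to $[-1,1]$. Clipping increases neither the distances between rows nor the error. The MSE is at most $2\operatorname{MSE}(\hat A)+m^2\gamma_0^2/(2n)$, and Proposition 4.2 completes the proof. ∎
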